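# Private Trip Tables for Planar Road Networks in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Routing services and traffic planners need to know where people travel, and each new question they ask of this data costs privacy. A synthetic table of trips could be published once and reused freely. To be useful, it must behave like the real demand under travel times and tolls chosen after its release.

We give a polynomial-time $(\epsilon,\eta)$-differentially private algorithm that produces such a table for any strongly connected planar network, with one trip per user and a trusted curator. Consider all road costs under which a return trip costs at most $\kappa$ times the outward trip. With high probability, for all of them at once, the table preserves total shortest-path cost within a factor $1\pm\delta$, plus the cost of $A$ extra vehicles per road. Here $\epsilon A$ is polynomial in $\kappa/\delta$ and polylogarithmic in the network size, the population and $1/\eta$. The proof rests on a structural theorem: demands that agree closely enough on cuts agree on every planar metric.

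Some restriction on the network is needed. If local pseudorandom generators with polynomial stretch exist, then for some constant $\delta$ and for $\eta$ small relative to one over the population, every polynomial-time algorithm needs $A=n^{\Omega(1)}$ on certain nonplanar two-way networks with $n$ vertices.

## 1 Introduction

Tsao, Yang, Gopalakrishnan and Pavone [1] showed that privacy and accuracy are compatible on a single large road. A small relative error in its traffic count barely changes its travel time, and neither does a small additive error. Their protocol therefore publishes noisy counts of the vehicles on each road.

Their main concern, however, is what accumulates over many interactions, and each new set of counts spends more privacy. Counts also describe only the routes that people currently take. They do not say what would happen under a new toll or a lane closure, and private road pricing is one of the problems left open in [1].

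For a fixed population of trips, both difficulties disappear if one can publish a good substitute for the trips themselves. The substitute must work for infinitely many scenarios, in each of which users choose different routes. We ask whether it can be computed efficiently, with the kind of error that a large road tolerates.

### 1.1 Statement of Contributions

Our main result, Theorem 3, answers this question for strongly connected planar networks. One private table, computed in polynomial time, preserves total shortest-path cost for all road costs of bounded asymmetry. The error is a small relative term plus polylogarithmically many vehicles per road. To our knowledge, no earlier polynomial-time algorithm achieves this, even on grids.

If all roads are two-way, every routing of the real demand can then be imitated, road by road, by the synthetic demand, and conversely (Corollary 2). We also bound the errors of equilibrium travel times and optimal tolls computed from the table, for delay functions of bounded degree and costs of bounded asymmetry (Corollary 3).

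The proof has two parts.

1. **Cuts.** On any strongly connected network, we privately release all cuts of the demand, with small relative error and an additive error proportional to the number of *roads* in the cut (Theorem 1).
2. **From cuts to shortest paths.** On a planar network, sufficiently accurate cuts determine total shortest-path cost within $1\pm\delta$ (Theorem 2). Nonnegative combinations of cuts cannot approximate all planar metrics within a factor below 2 [23], so the argument necessarily uses cancellation between cuts.

Finally, under a standard cryptographic assumption, the main result fails for general two-way networks (Theorem 4).

### 1.2 Related Work

Private computation of routing policies, equilibria and tolls is studied in [2, 3, 4], with delay functions fixed before the data is accessed. Private origin–destination tables are studied in [5], with accuracy measured on a fixed geographic hierarchy. In Sealfon's model [6], road costs are private. Here the trips are private and the costs are the queries.

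Private multiplicative weights [7] and its relative-error version [8] answer general query families, but need to search the family for a badly answered query. Our family is infinite, and it encodes all cuts of the demand.

The closest work concerns private cut release. Eliáš, Kapralov, Kulkarni and Lee [9] introduced Gaussian sampling from a semidefinite program with a log-determinant term. Following [10], polynomial-time algorithms with small relative error and additive error $\tilde O(n)$ were obtained by Eliáš et al. [11] and by Liu and Meng [12]. Up to logarithmic factors, this is the special case of our problem in which the network is $K_{2,n}$. An additive error of $\tilde O(n)$ is too large for a cut crossed by few roads. Our Lemma 1 uses the method of [9] with multiplicative weights and a degree-dependent penalty, ingredients that also appear in [12]. We claim no novelty for them.

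We also use Räcke's cut hierarchies [13, 14], gradual removal of a regularizer as in [15, 16], and random hierarchical partitions [17]. The planar argument combines separators and portals [18, 19] with the counting of distance patterns by VC dimension [20, 21, 22]. The hardness proof adapts the use of pseudorandom labels in [25].

### 1.3 Organization

Section 2 gives the model. Section 3 describes the algorithm and its guarantee for cuts. Section 4 derives the guarantees for routing and discusses nonplanar networks. Section 5 concludes. The longer proofs are in the appendices.

## 2 Model

This section defines the network, the demand, the accuracy objective and the privacy requirement.

### 2.1 Transportation Network

The network is a public, simple, strongly connected directed graph $G=(V,E)$ with $n\ge2$ vertices. It is *planar* if its underlying undirected graph is planar. It is *two-way* if every road $e$ has a reverse road $\bar e$.

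**Definition 1 (Balanced Costs).** For road costs $\ell\in\mathbb R_+^E$, let $d_\ell(s,t)$ be the cost of a cheapest path from $s$ to $t$. The costs are *$\kappa$-balanced* if $d_\ell(t,s)\le\kappa\, d_\ell(s,t)$ for all $s,t$.

On a two-way network, it suffices that $\ell_{\bar e}\le\kappa\ell_e$ for every $e$. One-way streets are allowed when the way back is not too expensive.

### 2.2 Users and Trip Tables

Each of $N$ users has one origin and one different destination. The number $N$ is public.

**Definition 2 (Trip Table).** A *table* is a nonnegative $V\times V$ matrix with zero diagonal. In the true table $D$, the entry $D_{st}$ counts users traveling from $s$ to $t$. For $Q\subseteq V\times V$, let $D(Q)$ be the sum of the entries in $Q$. For $S\subseteq V$, let $\partial S$ be the set of ordered pairs with exactly one member in $S$. The table $\mathbf 1_E$ has one trip along each road.

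A *routing* of $D$ splits each entry $D_{st}$ among simple paths from $s$ to $t$. We identify it with its vector of road flows $x\in\mathbb R_+^E$.

**Definition 3 (Total Cost).** The total cost of a table $D$ is
$$\Phi_D(\ell):=\sum_{s,t}D_{st}\,d_\ell(s,t)=\min\{\langle \ell,x\rangle: x\text{ is a routing of }D\}.$$

### 2.3 System Objective

**Definition 4 (Faithful Table).** A table $\hat D$ is *$(\delta,A)$-faithful at $\ell$* if
$$|\Phi_{\hat D}(\ell)-\Phi_D(\ell)|\le\delta\,\Phi_D(\ell)+A\|\ell\|_1 .$$

The last term is the cost of putting $A$ more vehicles on every road. We want one table that is faithful at every balanced $\ell$.

**Example 1 (Noise on Each Entry).** Suppose that a single two-way bridge joins two halves of a city. Put cost 1 on the bridge and 0 elsewhere. Independent Laplace noise on each entry of $D$ changes the total cost by about $n/\epsilon$, although $\|\ell\|_1=2$.

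### 2.4 Privacy Requirements

**Definition 5 (Differential Privacy).** Two true tables are *adjacent* if they differ in one user's trip. An algorithm $\mathcal M$ is *$(\epsilon,\eta)$-private* if
$$\mathbb P[\mathcal M(D)\in\mathcal O]\le e^\epsilon\,\mathbb P[\mathcal M(D')\in\mathcal O]+\eta$$
for all adjacent $D,D'$ and all events $\mathcal O$.

We assume a trusted curator. Throughout, $\epsilon\in(0,1]$, and $\eta$ and the failure probability $p$ lie in $(0,\frac12]$. We write $L:=\log\frac{nN}{\eta p}$.

We follow the usual convention that Gaussian and Laplace variables can be sampled and that semidefinite programs, possibly with a log-determinant term, can be solved in polynomial time. We do not track numerical precision.

## 3 Methodology

We first describe a private release for nonnegative matrices. We then encode the cuts of a table in such a matrix and combine the two tools.

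### 3.1 Releasing a Matrix within Row and Column Budgets

Let $M$ be a private nonnegative matrix whose entries sum to at most $N_0\ge1$. Changing one user changes $M$ by at most $k\ge1$ in entrywise $\ell_1$ norm. Rows and columns are called *lines*, and there are at most $n_0$ of them. Each line $u$ has a public budget $\Lambda_u>0$. For a vector $a$ indexed by rows and a vector $b$ indexed by columns, put
$$\|(a,b)\|_\Lambda^2:=\sum_u\Lambda_ua_u^2+\sum_v\Lambda_vb_v^2 .$$

Given $\gamma\in(0,1]$ and a large absolute constant $c$, set
$$T_1=\lceil2\log_2N_0\rceil+1,\qquad \gamma_0=\frac\gamma{T_1},\qquad \theta=\frac{\gamma_0}{50},\qquad \zeta=\frac{\gamma_0}{1000},\qquad \Gamma=\gamma_0\operatorname{diag}(\Lambda),$$
$$T_2=\Big\lceil\frac{2\ln n_0}{\theta^2}\Big\rceil+1,\qquad r=\Big\lceil\frac c{\zeta^2}\ln\frac{n_0T_1T_2}p\Big\rceil,\qquad T_0=T_1\big(1+T_2(r+1)\big),$$
$$m_0=\frac{kT_0}{\zeta\epsilon}\ln\frac{2T_0}p,\qquad \mu=\frac{ckT_0}\epsilon\ln\frac{T_0}\eta,\qquad \alpha=\max\Big\{\frac{5\mu}{\gamma_0},\frac{2m_0}\gamma\Big\}.$$
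Thus $\alpha=\frac k\epsilon\big(\frac1\gamma\log\frac{n_0N_0}{\eta p}\big)^{O(1)}$. Below, each $Z$ is a fresh Laplace variable of scale $kT_0/\epsilon$.

**Algorithm 1 (Private Matrix Release).** Start with $\tilde M=0$ and with $Y$ the set of all positions in the matrix. Run at most $T_1$ phases as follows, and then return $\tilde M$.

1. Set $m=M(Y)+Z$. If $m\le m_0$ or $Y$ is empty, return $\tilde M$. Otherwise let $q$ be the uniform distribution on $Y$.
2. Repeat the following round at most $T_2$ times. If no round ends the phase, return $\tilde M$.
   - (a) Let $F$ equal $M-mq$ on $Y$ and $0$ elsewhere, and put $\mathcal F=\begin{pmatrix}0&F\\F^\top&0\end{pmatrix}$. Compute
   $$X=\arg\max\{\langle\mathcal F-\Gamma,X\rangle+\mu\log\det X:\ X\succ0,\ X_{uu}\le1\text{ for all }u\}.$$
   - (b) Let $\tilde X$ be the average of $gg^\top$ over $r$ independent samples $g\sim\mathcal N(0,X)$.
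   - (c) Call a line $u$ *bad* if $\tilde X_{uu}\ge\frac12$. Let $Y'$ consist of the positions in $Y$ that lie on a bad line.
   - (d) If $M(Y')+Z\le m/2$, set $\tilde M=mq$ on $Y\setminus Y'$, replace $Y$ by $Y'$, and end the phase.
   - (e) Otherwise multiply each $q_{uv}$ by $\exp(\theta\tilde X_{uv})$ and normalize.

The program in step (a) certifies accuracy away from the bad lines. If the bad lines carry much of the mass, its solution also shows how to improve $q$.

**Lemma 1 (Matrix Release).** *Algorithm 1 is $(\epsilon,\eta)$-private for any budgets. Suppose that each $\Lambda_u$ is at least $\alpha$ and at least the sum of line $u$ of $M$. Then, with probability at least $1-p$,*
$$|a^\top(M-\tilde M)b|\le\gamma\|(a,b)\|_\Lambda^2\qquad\text{for all }a,b.$$

The proof is in Appendix A.

### 3.2 Encoding Cuts with a Hierarchy

A *hierarchy* is a rooted tree of subsets of $V$. Its root is $V$, its leaves are the singletons, and each internal node is partitioned by at least two children.

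**Fact 1 ([13, 14]).** *Let $K$ be a table with $1\le K(\partial S)\le\bar K$ for all nonempty proper $S\subset V$. In time $\operatorname{poly}(n,\bar K)$ one can compute a hierarchy of height at most $H$ with the following property. For every $S\subseteq V$, the indicator of $S$ on the leaves extends to a $\{0,1\}$-valued function $f$ on all nodes with*
$$\sum_{C:\ f(C)\ne f(\operatorname{parent}C)}K(\partial C)\le\beta\,K(\partial S).$$
*Here $H,\beta\le\log^{O(1)}(n\bar K)$.*

The cited results give the tree edge above $C$ capacity $K(\partial C)$. They show that any demand feasible in the tree can be routed with congestion $\beta$ in the undirected graph defined by $K$. The form above follows by applying max-flow min-cut in the tree.

Given a hierarchy, a *token* is a triple $(C,P,\mathrm{out})$ or $(C,P,\mathrm{in})$, where $P$ is a proper ancestor of $C$. There are at most $4nH$ tokens. If $P$ is the lowest common ancestor of $s$ and $t$, then the trip $(s,t)$ *holds*

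- the token $(C,P,\mathrm{out})$ for each node $C$ with $s\in C\subsetneq P$, and
- the token $(C,P,\mathrm{in})$ for each node $C$ with $t\in C\subsetneq P$.

Let $v_{st}$ be the indicator vector of these at most $2H$ tokens, and define
$$M(D):=\sum_{s,t}D_{st}\,v_{st}v_{st}^\top .$$
This matrix fits Section 3.1 with $k=8H^2$, $N_0=4H^2N$ and $n_0=8nH$.

### 3.3 Private Release of the Trip Table

A useful hierarchy depends on the private demand. We therefore add $\lambda$ fictitious trips along each road, writing
$$J_\lambda:=D+\lambda\mathbf 1_E .$$
For large $\lambda$, the cuts of $J_\lambda$ are known approximately without the data. An approximation to $J_{2\lambda}$ then supplies a good hierarchy for $J_\lambda$.

Fix $\gamma\in(0,\frac18]$. Take $H,\beta$ from Fact 1 with $\bar K=3Nn^2$, and put $\gamma'=\gamma/(216H^2\beta)$. Each call to Algorithm 1 uses accuracy $\gamma'$, with $\epsilon,\eta,p$ divided by $\lfloor\log_2N\rfloor+1$. Let $\alpha$ be the corresponding threshold.

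**Algorithm 2 (Private Trip Table).** Start with $\hat D=0$. For $\lambda=N,N/2,N/4,\dots$, while $\lambda\ge\alpha$:

1. Compute a hierarchy for $K=\hat D+2\lambda\mathbf 1_E$.
2. Give the row and column of each token $(C,P,\cdot)$ the budget $4H\,K(\partial C)$.
3. Run Algorithm 1 on $M(D)$ to obtain $\tilde M$.
4. Replace $\hat D$ by a table of total mass $N$ that satisfies $|a^\top(M(\hat D)-\tilde M)b|\le2\gamma'\|(a,b)\|^2_\Lambda$ for all $a,b$, if one exists.

Return $\hat D$.

The condition in step 4 bounds the operator norm of a rescaled matrix, so that step is a semidefinite program.

**Theorem 1 (Accuracy of Cuts).** *On any strongly connected network, Algorithm 2 is $(\epsilon,\eta)$-private and runs in time $\operatorname{poly}(n,N,L,1/\gamma,1/\epsilon)$. There is $\lambda_*=\epsilon^{-1}(L/\gamma)^{O(1)}$ such that, with probability at least $1-p$, the table $J=D+\lambda_*\mathbf 1_E$ satisfies*
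$$|D(S\times T)-\hat D(S\times T)|\le\gamma\big(J(\partial S)+J(\partial T)\big)\quad\text{for all disjoint }S,T\subseteq V. \tag{1}$$

The proof is in Appendix B.

## 4 Analysis: Accuracy of Routing Based on $\hat D$

Algorithm 2 never examines road costs. We now show that, on planar networks, its guarantee for cuts controls all balanced costs.

### 4.1 From Cuts to Shortest Paths

**Theorem 2 (Cuts Determine Planar Costs).** *For $\delta\in(0,1]$ and $\kappa\ge1$ there is $\gamma\ge\big(\delta/(2\kappa\log_2 n)\big)^{O(1)}$ with the following property. If any tables $D,\hat D,J$ satisfy (1), then*
$$|\Phi_D(\ell)-\Phi_{\hat D}(\ell)|\le\delta\,\Phi_{D+\hat D+J}(\ell)$$
*for every strongly connected planar network on $V$ and every $\kappa$-balanced $\ell$ on it.*

The proof, in Appendix C, partitions the pairs of vertices into rectangles $S\times T$ on which distance is nearly constant. Planarity ensures that each vertex meets few rectangles at each scale.

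The theorem has a consequence that does not involve privacy.

**Corollary 1 (Sparsifying Demand).** *Every symmetric table $D$ has a reweighted subset $\hat D$ of $n(2\log_2 n/\delta)^{O(1)}$ origin–destination pairs such that $|\Phi_{\hat D}(\ell)-\Phi_D(\ell)|\le\delta\Phi_D(\ell)$ on every connected two-way planar network on $V$ with symmetric costs $\ell$.*

*Proof.* Take $\gamma$ from Theorem 2 with accuracy $\delta/4$, and let $\hat D$ be a $(1\pm\gamma)$ cut sparsifier of $D$ with $O(n\log n/\gamma^2)$ pairs [24]. Symmetric tables satisfy
$$4D(S\times T)=D(\partial S)+D(\partial T)-D(\partial(S\cup T)),$$
so (1) holds with $J=D$. Apply Theorem 2 and rearrange. ∎

### 4.2 Accuracy of the Released Table

**Theorem 3 (Main Result).** *Let $G$ be a strongly connected planar network, let $\delta\in(0,\frac12]$ and let $\kappa\ge1$. There is an $(\epsilon,\eta)$-private algorithm, running in time $\operatorname{poly}(n,N,L,\kappa/\delta,1/\epsilon)$, whose output is, with probability at least $1-p$, $(\delta,A)$-faithful at all $\kappa$-balanced $\ell$ simultaneously. Here*
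$$A=\frac1\epsilon\Big(\frac\kappa\delta\log\frac{nN}{\eta p}\Big)^{O(1)}.$$

*Proof.* Take $\gamma\le\frac18$ from Theorem 2 with accuracy $\delta/4$, and run Algorithm 2. Suppose that (1) holds, and write $\Delta=|\Phi_D(\ell)-\Phi_{\hat D}(\ell)|$. Since $\Phi_J(\ell)\le\Phi_D(\ell)+\lambda_*\|\ell\|_1$, Theorem 2 gives
$$\Delta\le\frac\delta4\big(3\Phi_D(\ell)+\Delta+\lambda_*\|\ell\|_1\big).$$
Hence $\Delta\le\delta\Phi_D(\ell)+\lambda_*\|\ell\|_1$. Take $A=\lambda_*$. ∎

The next two corollaries hold on the success event of Theorem 3. They therefore apply to any number of scenarios chosen after the release. Their proofs are in Appendix D.

**Corollary 2 (All Routings).** *Suppose also that $G$ is two-way and that $\kappa=1/\delta$. For every routing $x$ of either $D$ or $\hat D$, the other table has a routing $x'$ with*
$$x'_e\le x_e+2\delta(x_e+x_{\bar e})+3A\qquad\text{for every road }e.$$

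Now give each road a delay function $f_e$ that is a polynomial of degree at most $\nu\ge1$, with nonnegative coefficients and $f_e(0)>0$. The Bureau of Public Roads functions have $\nu=4$. A routing $x$ is an *equilibrium* if it uses only cheapest paths under the costs it induces. For routings $x,\hat x$ and costs $\ell,\hat\ell$, write
$$\mathcal E:=\delta\big(\langle\ell,x\rangle+\langle\hat\ell,\hat x\rangle\big)+A\big(\|\ell\|_1+\|\hat\ell\|_1\big).$$

**Corollary 3 (Travel Times and Tolls).** *In each part, assume that $\ell$ and $\hat\ell$ are $\kappa$-balanced.*

*(a) Let $x,\hat x$ be equilibria for $D,\hat D$, with travel times $\ell=f(x)$ and $\hat\ell=f(\hat x)$. Let $s_e=\max(x_e\ell_e,\hat x_e\hat\ell_e)$ be the larger of the two traffic counts. Then*
$$\sum_es_e\left(\frac{\ell_e-\hat\ell_e}{\max(\ell_e,\hat\ell_e)}\right)^2\le\nu\,\mathcal E .$$

*(b) Let $\hat x$ minimize total travel time for $\hat D$, and charge tolls $\pi_e=\hat x_ef_e'(\hat x_e)$. Let $x$ be an equilibrium of the real demand under these tolls, and put $\ell=f(x)+\pi$ and $\hat\ell=f(\hat x)+\pi$. Then the total travel time of $x$ exceeds the optimum for $D$ by at most $(\nu+1)\mathcal E$.*

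For example, suppose that in (a) both average flows $\langle\ell,x\rangle/\|\ell\|_1$ and $\langle\hat\ell,\hat x\rangle/\|\hat\ell\|_1$ are at least $A/\delta$. Then the root mean square relative error in travel time, weighted by $s_e$, is at most $2\sqrt{\nu\delta}$. This is a network-wide counterpart of the large-road condition in [1].

### 4.3 Discussion

Real networks contain overpasses, so it matters how planarity is used.

**Remark 1 (Doubling Metrics).** Planarity enters only through Lemma 2 in Appendix C. On any network, suppose that $\max(d_\ell(s,t),d_\ell(t,s))$ has doubling dimension at most $b\ge1$. Partition the set in that lemma into $(2/\xi)^{O(b)}$ parts of diameter at most $\xi R/2$, and take all products of parts. This proves the lemma with $\tau=(2/\xi)^{O(b)}$. Theorem 3 therefore holds for all such balanced costs, with exponent $O(b)$ in $A$ and polynomial running time for fixed $b$.

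For arbitrary networks and costs, there is a computational obstacle. The following assumption is standard in cryptography [26, 27].

**Assumption 1 (Local Pseudorandom Generator).** For some constants $k$ and $c>1$, there are maps $\Psi_r:\{0,1\}^r\to\{0,1\}^{\lceil r^c\rceil}$ in which each output depends on $k$ inputs. No polynomial-size circuit family distinguishes their output on a uniform seed from a uniform string with nonnegligible advantage.

**Theorem 4 (Hardness without Planarity).** *Under Assumption 1, there are a constant $\delta_0>0$ and a family of two-way networks, with $N=\Theta(n^2)$ users, for which no polynomial-time $(1,\frac1{100N})$-private algorithm has the following guarantee: on every input, with probability at least $\frac23$, it outputs a table that is $(\delta_0,\delta_0n^{1-1/c})$-faithful at all symmetric costs.*

The proof is in Appendix E.

## 5 Conclusion

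On a planar road network, one efficiently computed private table can stand in for a fixed demand under all balanced costs. Its error is a small relative term plus polylogarithmically many vehicles per road. Under Assumption 1, this is impossible on general networks.

Several questions remain. Our exponents are large, so a practical algorithm will need a sharper analysis. We assume a curator, whereas the protocol of [1] is decentralized. We also treat static demand, and do not address departure times or trips that change from day to day.

## A Proof of Lemma 1

### A.1 Privacy

The output depends on $M$ only through at most $T_0$ noisy counts and Gaussian samples. By composition, it suffices to show that each is $(\epsilon/T_0,\eta/T_0)$-private given the earlier ones. For counts, this is the Laplace mechanism.

For a sample, let $X,X'$ be the maximizers on adjacent inputs with the same history. Let $\omega_i$ be the eigenvalues of $X^{-1/2}X'X^{-1/2}$, and put $w=(\sum_i(\omega_i-1)^2)^{1/2}$. Adding the two first-order optimality conditions gives
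$$\mu\sum_i\frac{(\omega_i-1)^2}{\omega_i}=\mu\langle X^{-1}-X'^{-1},X'-X\rangle\le\langle\mathcal F'-\mathcal F,X'-X\rangle\le2k\max_{u,v}|X'_{uv}-X_{uv}|.$$
The last maximum is at most 2. Since $\mu\ge8k$, it follows that all $\omega_i\le2$. We also have $|X'_{uv}-X_{uv}|\le w\sqrt{X_{uu}X_{vv}}\le w$. Therefore $\mu w^2/2\le2kw$, that is, $w\le4k/\mu$.

Under $\mathcal N(0,X)$, the privacy loss is distributed as
$$\frac12\sum_i\big(\ln\omega_i+(\omega_i^{-1}-1)g_i^2\big),$$
with independent standard Gaussians $g_i$. Its mean is $O(w^2)$. By Bernstein's inequality, it is $O(w\ln(T_0/\eta))$ except with probability $\eta/T_0$. This bound is at most $\epsilon/T_0$ when $c$ is large.

### A.2 Accuracy

With probability at least $1-p$, every Laplace variable has magnitude at most $\zeta m_0$, and every entry of every $\tilde X$ is within $\zeta$ of the entry of $X$. The second claim follows from Bernstein's inequality, since $X_{uu}\le1$. Assume these events.

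Consider one round. The optimality conditions give $y\ge0$ with
$$\mu X^{-1}=\Gamma+\operatorname{diag}(y)-\mathcal F,\qquad y_u=0\text{ whenever }X_{uu}<1. \tag{2}$$

**The error is small away from bad lines.** If $u$ is not bad, then $X_{uu}<1$ and so $y_u=0$. The matrix in (2) is positive definite. Evaluating it at $(a,\pm b)$, with the bad coordinates set to zero, gives
$$\big|a^\top F|_{Y\setminus Y'}\,b\big|\le\frac{\gamma_0}2\|(a,b)\|_\Lambda^2. \tag{3}$$

**A failed test gives progress.** Take the inner product of (2) with $X$:
$$2\sum_{(u,v)\in Y}F_{uv}X_{uv}=\sum_u\big((\Gamma_{uu}+y_u)X_{uu}-\mu\big).$$
Since $\mathcal F$ has zero diagonal, each summand on the right equals $\mu((X^{-1})_{uu}X_{uu}-1)$, which is nonnegative. For a bad line, $X_{uu}\ge0.499$ and $\Gamma_{uu}\ge5\mu$, so the summand is at least $\gamma_0\Lambda_u/4$.

If the test in step (d) fails, then $\sum_{u\text{ bad}}\Lambda_u\ge M(Y')\ge0.4m$. Hence $\sum_YF_{uv}X_{uv}\ge\gamma_0m/20$.

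Let $q^*$ be the distribution on $Y$ proportional to $M$. We have $|M(Y)-m|\le\zeta m$ and $|X_{uv}|\le1$, so
$$\langle q^*-q,\tilde X\rangle\ge\frac{\gamma_0}{20}-3\zeta\ge2\theta .$$
By Hoeffding's lemma, step (e) decreases the relative entropy $\mathrm{KL}(q^*\|q)$ by
$$\theta\langle q^*,\tilde X\rangle-\ln\mathbb E_qe^{\theta\tilde X}\ge\theta\langle q^*-q,\tilde X\rangle-\theta^2\ge\theta^2 .$$
The initial relative entropy is at most $2\ln n_0$. Thus some test succeeds within $T_2$ rounds.

**Summing over phases.** A successful test implies $M(Y')\le0.6M(Y)$. After $T_1-1$ completed phases the remaining mass would be at most 1, so the algorithm returns at step 1 of some phase. At that point $M(Y)\le2m_0$. The positions in $Y$ contribute an error of at most
$$2m_0\max_{u,v}|a_ub_v|\le\frac{m_0}\alpha\|(a,b)\|_\Lambda^2\le\frac\gamma2\|(a,b)\|_\Lambda^2 .$$
By (3), the completed phases contribute at most $\frac{T_1\gamma_0}2\|(a,b)\|_\Lambda^2=\frac\gamma2\|(a,b)\|_\Lambda^2$. ∎

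## B Proof of Theorem 1

There are at most $\lfloor\log_2N\rfloor+1$ stages. The hierarchy and budgets in each stage depend only on earlier outputs, so privacy follows from Lemma 1 and composition. Every step takes polynomial time.

If $N<\alpha$, the output is $0$ and (1) holds with $\lambda_*=2\alpha/\gamma$. Otherwise we show that each stage establishes (1) with $J=J_\lambda$, provided that the calls to Algorithm 1 succeed. The last stage has $\lambda<2\alpha$, so the same $\lambda_*$ works.

### B.1 The invariant

At the start of stage $\lambda$, we claim that
$$|\hat D(\partial S)-D(\partial S)|\le\tfrac12J_{2\lambda}(\partial S)\qquad\text{for all }S. \tag{4}$$
This holds initially, because $D(\partial S)\le N$ and every nontrivial cut contains a road. At later stages, apply (1) from the preceding stage to $(S,V\setminus S)$ and $(V\setminus S,S)$, and use $4\gamma\le\frac12$.

By (4), for every nonempty proper $S$,
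$$D(\partial S)\le2K(\partial S),\qquad \alpha\le K(\partial S)\le3J_\lambda(\partial S).$$
A trip holding a token $(C,P,\cdot)$ belongs to $\partial C$. The line sum of this token is therefore at most $2H\,D(\partial C)\le4H\,K(\partial C)$, and Lemma 1 applies.

On its success event, $D$ itself is feasible in step 4. The new table $\hat D$ then satisfies
$$|a^\top(M(D)-M(\hat D))b|\le3\gamma'\|(a,b)\|_\Lambda^2\qquad\text{for all }a,b. \tag{5}$$

### B.2 Expressing a rectangle through tokens

Fix disjoint $S,T$, and extend their indicators to functions $f,g$ by Fact 1. Let $\mathcal C$ be the set of nodes where $f$ or $g$ differs from its value at the parent. Replace $f$ by $f(1-g)$. This leaves the values at leaves unchanged, creates no changes outside $\mathcal C$, and ensures that $fg=0$.

Define vectors indexed by tokens:
$$a_{(C,P,\mathrm{out})}=f(C)-f(\operatorname{parent}C),\qquad b_{(C,P,\mathrm{in})}=g(C)-g(\operatorname{parent}C),$$
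with all other entries zero. For a token $u=(C,P,\cdot)$, put $z_u=g(P)a_u+f(P)b_u$.

If $P$ is the lowest common ancestor of $s$ and $t$, telescoping gives
$$\mathbf 1_S(s)\mathbf 1_T(t)=\big(f(P)+a^\top v_{st}\big)\big(g(P)+b^\top v_{st}\big)=(a^\top v_{st})(b^\top v_{st})+z^\top v_{st}.$$
Since $v_{st}$ has entries in $\{0,1\}$, every table $W$ satisfies
$$W(S\times T)=a^\top M(W)b+\sum_uz_uM(W)_{uu}.$$

The vectors $a,b,z$ have entries in $\{0,\pm1\}$ and are supported on tokens with $C\in\mathcal C$. The supports of $a$ and $b$ are disjoint. Each node $C$ has at most $2H$ tokens, so the total budget of these tokens is
$$B\le8H^2\beta\big(K(\partial S)+K(\partial T)\big)\le24H^2\beta\big(J_\lambda(\partial S)+J_\lambda(\partial T)\big).$$
By (5), the bilinear term has error at most $3\gamma'B$. Taking coordinate vectors in (5), the diagonal terms have total error at most $6\gamma'B$. Since $9\cdot24H^2\beta\gamma'=\gamma$, we obtain (1). ∎

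## C Proof of Theorem 2

Fix a strongly connected planar network and $\kappa$-balanced costs, and write $d=d_\ell$. We call $S$ and $T$ the *first side* and *second side* of the rectangle $S\times T$.

### C.1 One scale

**Lemma 2 (Tiling).** *Let $\xi\in(0,1]$ and $R>0$. Let $C\subseteq V$ be nonempty, with $d(s,t)\le R$ for all $s,t\in C$. Then $C\times C$ can be partitioned into rectangles on each of which $d$ varies by at most $\xi R$, so that each vertex lies in at most*
$$\tau=O\big((\kappa/\xi^2)^4\log n\big)$$
*first sides and at most $\tau$ second sides.*

*Proof.* Put $h=\xi R/4$. Fix $o\in C$ and a spanning tree of shortest paths out of $o$. We tile $C'\times C'$ recursively for subsets $C'\subseteq C$. A singleton needs one rectangle.

**Separating.** Let $|C'|\ge2$. The fundamental-cycle separator theorem [18] partitions $V$ into a set $Z$, consisting of two tree paths from $o$, and two sets with no edge between them. Each of the two sets contains at most $2|C'|/3$ vertices of $C'$.

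Distribute $Z\cap C'$ between the two sides. This gives a partition $C'=C_1\cup C_2$ with $|C_1|,|C_2|\le2|C'|/3$, such that every path between $C_1$ and $C_2$ meets $Z$. We recurse on $C_1\times C_1$ and $C_2\times C_2$, always using distances and separators in the whole network. It remains to tile $C_1\times C_2$, and symmetrically $C_2\times C_1$.

**Choosing portals.** Every vertex $z$ on a shortest path between members of $C$ has $d(o,z)\le2R$. On each of the two tree paths, group the vertices with $d(o,z)\le2R$ by the value of $\lfloor\kappa d(o,z)/h\rfloor$. Call the first vertex of each group a *portal*. There are $O(\kappa/\xi)$ portals.

Each grouped vertex $z$ has a portal $x$ with $d(x,z)\le h/\kappa$, and hence $d(z,x)\le h$. For $(s,t)\in C_1\times C_2$, it follows that
$$d(s,t)\le\min_{x\text{ portal}}\big(d(s,x)+d(x,t)\big)\le d(s,t)+2h. \tag{6}$$
This minimum is below $2R$, so truncating its individual distances at $2R$ does not change it.

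Define the *out-type* of $s$ to be
$$\{(x,i):\ x\text{ a portal},\ i\in\{0,\dots,\lceil2R/h\rceil\},\ d(s,x)\le ih\}.$$
Define the *in-type* of $t$ in the same way from $d(x,t)$. A type determines each truncated distance within $h$. By (6), $d$ varies by at most $4h=\xi R$ on the product of an out-type class in $C_1$ and an in-type class in $C_2$. These products are our rectangles.

**Counting types.** We show that the out-types have VC dimension at most 4, by the argument of [20, 22]. Suppose that five pairs $(x_j,i_j)$ are shattered. Attach a new sink $z_j$ to $x_j$ by an arc of length $3R-i_jh\ge0$. The graph stays planar, and $(x_j,i_j)$ belongs to the out-type of $s$ exactly when $d(s,z_j)\le3R$.

Assign every vertex to its nearest sink, breaking ties by index. Each resulting class $V_j$ contains $z_j$. It is connected, because shortest paths from its vertices to $z_j$ stay inside it.

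For any $j\ne j'$, shattering gives a vertex $s$ strictly closer to both $z_j$ and $z_{j'}$ than to the other three sinks. Say $s\in V_j$. Every vertex on a shortest path from $s$ to $z_{j'}$ is strictly closer to $z_{j'}$ than to those three sinks. This path stays in $V_j\cup V_{j'}$, so an edge joins the two classes. Contracting the five classes gives a $K_5$ minor, a contradiction.

There are $O(\kappa/\xi^2)$ pairs $(x,i)$. By the Sauer–Shelah lemma, there are $O((\kappa/\xi^2)^4)$ out-types. Reversing all arcs gives the same bound for in-types. This bounds the number of sides containing a given vertex at each of the $O(\log n)$ levels of recursion. ∎

### C.2 All scales

Let $\rho(s,t)=\max(d(s,t),d(t,s))$. This is a pseudometric with $d\le\rho\le\kappa d$.

By [17], there is a random nested sequence of partitions $(\mathcal P_j)_{j\in\mathbb Z}$ of $V$, in which parts of $\mathcal P_j$ have $\rho$-diameter at most $2^j$, such that
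$$R(s,t):=\inf\{2^j:\ s,t\text{ lie in one part of }\mathcal P_j\}$$
has expectation at most $c_0\log_2 n\cdot\rho(s,t)$. Here $c_0\ge1$ is an absolute constant. Put $W=D+\hat D+J$, and fix an outcome with
$$\langle W,R\rangle\le c_0\kappa\log_2 n\cdot\Phi_W(\ell). \tag{7}$$
Pairs with $R(s,t)=0$ have $d(s,t)=0$ and can be ignored.

Let $\xi=2^{-i}$ be the largest power of two not exceeding $\delta/(9c_0\kappa\log_2 n)$. Consider a part $C\in\mathcal P_j$. Call the parts of $\mathcal P_{j-i}$ inside it *cells*, and the parts of $\mathcal P_{j-1}$ inside it *children*.

Apply Lemma 2, with scale $2^j$, to one representative of each cell. Then replace each representative by its cell. This tiles $C\times C$ by rectangles on which $d$ varies by at most $5\xi2^j$.

The pairs in $C\times C$ with $R(s,t)=2^j$ are those in different children. Label the children by distinct binary strings of length $\lceil\log_2n\rceil$. Group these pairs by the longest common prefix of their labels and the next bit of the first label. Each group is a rectangle with disjoint sides. Each child lies in at most $\lceil\log_2n\rceil$ first sides and as many second sides.

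Intersecting the two families tiles the pairs in $C\times C$ with $R(s,t)=2^j$. The resulting rectangles have these properties:

- their two sides are disjoint unions of cells;
- $d$ is at most $2^j$ and varies by at most $5\xi2^j$ on each of them;
- each cell lies in at most $2\tau\lceil\log_2n\rceil$ sides.

On each rectangle, replace $d$ by one of its values there and apply (1). For a side $S$, the quantity $J(\partial S)$ is at most the sum of $J(\partial F)$ over its cells $F$. Summing over all $j$ and $C$ gives
$$|\Phi_D(\ell)-\Phi_{\hat D}(\ell)|\le5\xi\langle D+\hat D,R\rangle+2\gamma\tau\lceil\log_2n\rceil\sum_j2^j\sum_{F\in\mathcal P_{j-i}}J(\partial F).$$
A pair $(s,t)$ contributes $2J_{st}$ to the inner sum exactly when $2^{j-i}<R(s,t)$. The sum of $2^j$ over such $j$ is $R(s,t)/\xi$. The double sum is therefore $2\langle J,R\rangle/\xi$.

Choose $\gamma=\xi^2/(\tau\lceil\log_2n\rceil)$. The total error is at most $9\xi\langle W,R\rangle$, which by (7) is at most $\delta\Phi_W(\ell)$. ∎

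## D Proofs of Corollaries 2 and 3

### D.1 Corollary 2

Let $D_1,D_2$ be $D,\hat D$ in either order. Since $\delta\le\frac12$, faithfulness at $\ell'$ gives
$$\Phi_{D_2}(\ell')\le(1+2\delta)\Phi_{D_1}(\ell')+2A\|\ell'\|_1 .$$
Let $x$ route $D_1$, and put $y_e=x_e+2\delta(x_e+x_{\bar e})+3A$.

For any $\ell\ge0$, the costs $\ell'_e=\ell_e+\delta\ell_{\bar e}$ satisfy $\ell'_{\bar e}\le\ell'_e/\delta$, so they are $(1/\delta)$-balanced. Hence
$$\Phi_{D_2}(\ell)\le\Phi_{D_2}(\ell')\le(1+2\delta)\langle\ell',x\rangle+3A\|\ell\|_1\le\langle\ell,y\rangle .$$
The routings of $D_2$ form a compact convex set. If none were at most $y$, strict separation would give $\ell\ge0$ with $\Phi_{D_2}(\ell)>\langle\ell,y\rangle$, a contradiction. ∎

### D.2 Corollary 3

In both parts, $\langle\ell,x\rangle=\Phi_D(\ell)$ and $\langle\hat\ell,\hat x\rangle=\Phi_{\hat D}(\hat\ell)$. In (b), the second identity is the optimality condition for $\hat x$. Put
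$$\mathcal E_1=\Phi_D(\ell)-\Phi_{\hat D}(\ell),\qquad\mathcal E_2=\Phi_{\hat D}(\hat\ell)-\Phi_D(\hat\ell).$$
If $\mathcal E_2>0$, then $\Phi_D(\hat\ell)\le\langle\hat\ell,\hat x\rangle$. So faithfulness gives $\mathcal E_1+\mathcal E_2\le\mathcal E$. Since $\langle\ell,\hat x\rangle\ge\Phi_{\hat D}(\ell)$ and $\langle\hat\ell,x\rangle\ge\Phi_D(\hat\ell)$,
$$Q:=\langle\ell-\hat\ell,x-\hat x\rangle\le\mathcal E_1+\mathcal E_2\le\mathcal E .$$

**(a)** Consider a road on which the two flows differ, and call them $z>z'$. Put $w=1-f_e(z')/f_e(z)$. From $f_e(z')\ge(z'/z)^\nu f_e(z)$ we get $w\le\nu(z-z')/z$. The road contributes $f_e(z)w(z-z')\ge s_ew^2/\nu$ to $Q$. Summing over roads proves the claim.

**(b)** Total travel time $\mathcal T(x)=\sum_ex_ef_e(x_e)$ is convex, and $\nabla\mathcal T(\hat x)=\hat\ell$. Comparing monomials gives
$$\langle\nabla\mathcal T(x)-\nabla\mathcal T(\hat x),x-\hat x\rangle\le(\nu+1)Q.$$
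Therefore
$$\mathcal T(x)-\mathcal T(\hat x)\le\langle\hat\ell,x-\hat x\rangle+(\nu+1)Q=\langle\ell,x-\hat x\rangle+\nu Q\le\mathcal E_1+\nu\mathcal E .$$
For an optimal routing $x^*$ of $D$, convexity also gives $\mathcal T(\hat x)-\mathcal T(x^*)\le\langle\hat\ell,\hat x-x^*\rangle\le\mathcal E_2$. Add the two bounds. ∎

## E Proof of Theorem 4

Let $m=\lceil r^c\rceil$. The network has

- $m$ *sources*;
- $2r$ *literals* $(j,b)$, one for each seed position $j$ and bit $b$;
- $2m$ *targets* $[i,b]$, one for each output position $i$ and bit $b$;
- three *hubs* $h_1,h_2,h_3$.

Each source is joined to every literal. Target $[i,b]$ is joined to both literals of each of the $k$ seed positions read by output $i$. Each hub is joined to every other vertex. All roads are two-way, so $n=\Theta(m)$ and $|E|=O(mr)$. Take $N=\lfloor m^2/100\rfloor$.

Suppose that an algorithm as in the theorem exists. We build a test for a matrix $y\in\{0,1\}^{m\times m}$.

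1. Each user independently picks a uniform index $(s,i)$ and travels from source $s$ to target $[i,y_{si}]$.
2. Run the algorithm to obtain $\hat D$.
3. Draw a source–target pair with probability proportional to its mass in $\hat D$, counting both directions. If there is no such mass, draw uniformly.
4. Accept if the pair is *correct*, meaning that it consists of $s$ and $[i,y_{si}]$ for some $s,i$.

### E.1 Uniform matrices

The drawn index $(s,i)$ is a private function of the trips. If one user's trip is replaced by a fixed trip, the drawn index is independent of that user's original index. By privacy, the probability that the drawn index equals a given user's index is at most $e/m^2+1/(100N)$.

The probability that it equals any user's index is thus below $0.04$. Otherwise $y_{si}$ is a uniform bit independent of the draw. The test accepts with probability at most $0.54$.

### E.2 Pseudorandom matrices

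Now let row $s$ of $y$ be $\Psi_r(w_s)$, for independent uniform seeds $w_s$. Suppose that $\hat D$ is faithful at all symmetric costs. All costs used below are at most 2, and all distances are at most 4. Each error in total cost is therefore at most
$$4\delta_0N+2\delta_0n^{1-1/c}|E|=O(\delta_0N).$$

**Most of the mass $N$ appears on source–target pairs.** Let $U\subset V$ contain one or two hubs. Both $U$ and its complement are connected. Costs of 1 across the cut and 0 elsewhere thus give $d_\ell=\mathbf 1_{\partial U}$.

Let $U_1$ consist of the sources and $h_1$, and let $U_2$ consist of the targets and $h_2$. The function
$$\mathbf 1_{\partial U_1}+\mathbf 1_{\partial U_2}-\mathbf 1_{\partial(U_1\cup U_2)}$$
is twice the indicator of the pairs between $U_1$ and $U_2$. The cuts $\{h_1\}$ and $\{h_2\}$ show that only $O(\delta_0N)$ synthetic mass touches those hubs. Hence $\hat D$ has mass at least $(1-O(\delta_0))N$ on source–target pairs.

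**Little mass is on incorrect pairs.** Define symmetric costs $\ell_*$ as follows. The road between source $s$ and literal $(j,b)$ costs 1 if bit $j$ of $w_s$ equals $b$, and 2 otherwise. Roads between targets and literals cost 1. Roads at hubs cost 2. All source–target distances are then 2.

For each pattern $a\in\{0,1\}^k$, define $\ell_a\ge\ell_*$. For every target $[i,b]$ such that output $i$ evaluates to $1-b$ on input pattern $a$, raise to 2 the costs of its roads to the $k$ literals that agree with $a$.

Under $\ell_a$, the distance between $s$ and $[i,b]$ is 3 if that target was modified and $w_s$ has pattern $a$ on the inputs of output $i$. Otherwise it is 2. So no correct pair ever becomes more distant, and each incorrect pair does so for exactly one $a$.

All real trips are correct, which gives $\Phi_D(\ell_a)=\Phi_D(\ell_*)$. No distance decreases from $\ell_*$ to $\ell_a$. The synthetic mass on incorrect pairs is therefore at most
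$$\sum_a\big(\Phi_{\hat D}(\ell_a)-\Phi_{\hat D}(\ell_*)\big)=O(2^k\delta_0N).$$

For a small enough constant $\delta_0$, at least 99 percent of the source–target mass is correct. The test then accepts with probability at least $\frac23\cdot0.99=0.66$.

A hybrid argument over the $m$ rows now distinguishes the output of $\Psi_r$ from uniform with advantage at least $0.12/m$. This contradicts Assumption 1. ∎
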